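# Optimal coherency with aggregates for discrete-time semi-Markov duration models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a semi-Markov model for audio-to-score alignment, an event of nominal duration $l$ frames receives an occupancy distribution $d_l$ on the positive integers. Cuvillier and Cont showed that coherency with aggregates requires $d_a*d_b=d_{a+b}$, and that this is impossible when durations can be subdivided indefinitely. Their substitute, the truncated Poisson family, has an error of order $e^{-l}$ on events longer than $l$. This paper determines the best possible exponent, an explicit constant $\gamma_*=5.002\ldots$ Suppose that durations can be subdivided indefinitely and that the mean or the median of $d_l$ is asymptotic to $l$. Then the error cannot be $O(e^{-\gamma_*l})$. Conversely, for every $c<\gamma_*$ we construct log-concave distributions with mean exactly $l$, any prescribed positive asymptotic variance per frame, and error $O(e^{-cl})$.

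## 1. INTRODUCTION

A score may describe the same silence as one long rest or as two shorter ones, and an alignment system should treat both descriptions alike. For Forward inference in hidden semi-Markov models, Cuvillier and Cont [1] made this their first criterion of temporal coherency. It asks the occupancy distributions to form a convolution semigroup indexed by nominal duration.

They also found an obstruction. Every state must last at least one frame, whereas an infinitely subdivisible semigroup on the nonnegative integers has mass at zero. They therefore recommend removing this mass from a compound Poisson semigroup, which costs an error exponentially small in the duration. The study of coherency was continued in [2, 3]. To our knowledge, neither a better rate nor a lower bound valid for all duration models has been established.

This paper finds the optimal rate. Truncated semigroups have exponent at most $1$, while the supremum over all models is slightly above $5$. The lower bound uses no shape assumption on the distributions and no regularity of the map $l\mapsto d_l$. The matching construction is log-concave, so this other prescription of [1] costs nothing in the exponent.

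Section 2 defines the error and states the result. Section 3 proves the lower bound, by means of a dimension-free inequality for analytic matrix functions. Section 4 gives the construction. Section 5 compares it with truncation.

## 2. BACKGROUND & MOTIVATION

### 2.1. Background: duration models and aggregates

Time is measured in frames. A *duration model* $d$ consists of a nonempty set $L\subset[1,\infty)$, closed under addition, and probability distributions $(d_l)_{l\in L}$ on $\mathbb N^*=\{1,2,\dots\}$. The generating functions
$$g_l(z)=\sum_{k\ge1}d_l(k)z^k$$
belong to the disc algebra: they are analytic in the unit disc and continuous on its closure. They all vanish at $0$.

Consider two consecutive states with nominal durations $a$ and $b$. Under non-discriminative observation, the Forward algorithm gives their aggregate the exit-time distribution $d_a*d_b$. A single state of duration $a+b$ gets $d_{a+b}$ [1].

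**Definition 1.** The *aggregation defect* and the *coherency exponent* of a model are
$$\Delta(l)=\sup_{a,b\in L,\ a,b\ge l}\|d_a*d_b-d_{a+b}\|_1,\qquad \gamma(d)=\liminf_{l\to\infty}\frac{-\log\Delta(l)}{l}.$$

By the triangle inequality, an aggregate of $N$ states with durations at least $l$ has error at most $(N-1)\Delta(l)$.

### 2.2. Motivation: how small can the defect be?

Two assumptions are needed for the question to be meaningful. Without the first, one could multiply the exponent by stretching all durations. Without the second, exact solutions exist, such as point masses on $L=\mathbb N^*$.

**Definition 2.** A model is *calibrated* if the mean of $d_l$, or a median of $d_l$, is at most $(1+o(1))l$ as $l\to\infty$.

**Definition 3.** A number $\tau>0$ is a *step* of $L$ if $n\tau\in L$ for all large integers $n$. The set $L$ is *subdivisible* if, for some $\tau_0$, all the numbers $\tau_02^{-j}$ with $j\ge0$ are steps.

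Examples are $[1,\infty)$, its rational points, and the durations of at least one frame in Case B of [1].

Calibration will only be used through the following consequence of Jensen's inequality or of the definition of a median:
$$\liminf_{l\to\infty}\ l^{-1}\log g_l(e^{-\lambda})\ge-\lambda\qquad(\lambda>0).\tag{1}$$

Let $x_0=1.39155\ldots$ be the solution in $(0,\pi/2)$ of $\sin x_0=x_0/\sqrt2$, and put
$$\gamma_*=\frac{\pi}{1/x_0-\tfrac12\cot x_0}=5.002\ldots$$

**Theorem.**

**(a)** *Every calibrated model on a subdivisible set has $\gamma(d)<\gamma_*$. In particular, $\Delta(l)>e^{-\gamma_*l}$ for arbitrarily large $l$.*

**(b)** *Let $0<c<\gamma_*$ and $v>0$. There is a model on $[1,\infty)$ with $\Delta(l)=O(e^{-cl})$ in which every $d_l$ is log-concave and has mean $l$, and the variance of $d_l$ is $vl+o(1)$.*

Thus, on any subdivisible set, the supremum of the exponents of calibrated models is $\gamma_*$, and it is not attained.

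### 2.3. Origin of the constant

For $\lambda>0$ put
$$P_\lambda(\theta)=\frac{\lambda}{\pi(\lambda^2+\theta^2)},\qquad N_\lambda(\theta)=\sum_{j\ne0}P_\lambda(\theta+2\pi j).$$
The function $P_\lambda$ is the Poisson kernel of the right half-plane. On $[-\pi,\pi]$, the sum $P_\lambda+N_\lambda$ is the Poisson kernel of the disc at $e^{-\lambda}$, and has integral $1$. As $\lambda\to0$, the functions $P_\lambda/\lambda$ and $N_\lambda/\lambda$ tend to
$$K_0(\theta)=\frac1{\pi\theta^2},\qquad K_1(\theta)=\frac1{4\pi\sin^2(\theta/2)}-\frac1{\pi\theta^2}.$$
Put $\theta_0=2x_0$. For $0<|\theta|\le\pi$, we have $K_1<K_0$ exactly when $|\theta|<\theta_0$. Direct integration gives
$$\int_{-\pi}^{\pi}\min\Big(K_1,\frac{K_0+K_1}2\Big)\,d\theta=\frac2\pi\Big(\frac1{\theta_0}-\frac14\cot\frac{\theta_0}2\Big)=\frac1{\gamma_*}.\tag{2}$$
Both parts of the theorem will lead to this integral.

## 3. LOWER BOUND FOR ALL DURATION MODELS

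We first show that a small defect makes $g_l(z)$ nearly exponential in $l$ at each point of the unit circle. We then bound such a family inside the disc, using $g_l(0)=0$, and compare the result with (1).

### 3.1. Almost multiplicative sequences

The first step is a stability statement in the tradition of Hyers [4]. Its constant must be uniform over sequences.

**Proposition 1.** *Let $0<\kappa<1$ and $\Lambda\ge1$. Suppose that a complex sequence $(y_n)_{n\ge n_0}$ satisfies $|y_n|\le\Lambda^n$ and, for $n>n_0$,*
$$|y_{n+1}y_{n-1}-y_n^2|\le C\kappa^n,\qquad |y_{2n}-y_n^2|\le C\kappa^n.$$
*Then there is $\varphi\in\mathbb C$ such that, with $\mu=\max(1,|\varphi|)$,*
$$|y_n-\varphi^n|\le C'\mu^{-n}\qquad(n\ge n_0).$$
*The constant $C'$ depends only on $\kappa,\Lambda,n_0,C$.*

*Proof.* All implied constants depend only on these four parameters. Choose $n_1>n_0$ with $\sum_{k\ge n_1}C\kappa^{k/2}\le1-\kappa^{1/4}$.

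If no $n>n_1$ satisfies $|y_n|>\max(1,|y_{n-1}|)$, the sequence is bounded by $\Lambda^{n_1}$ and we take $\varphi=0$.

Otherwise let $n$ be the least such index. Then $|y_k|\le\Lambda^{n_1}$ for $k<n$. Also $y_{n-1}\ne0$, since $C\kappa^n<1<|y_n|^2$. The ratios $r_k=y_k/y_{k-1}$ satisfy $|r_n|>1$ and, as long as the terms are nonzero,
$$|r_{k+1}/r_k-1|\le C\kappa^k|y_k|^{-2}.\tag{3}$$

By induction, $|r_k|\ge\kappa^{1/4}$ and $|y_k|\ge\kappa^{k/4}$ for all $k\ge n$. Indeed, these bounds up to $k$ give
$$|r_{k+1}|\ge\prod_{j=n}^k(1-C\kappa^{j/2})\ge\kappa^{1/4}.$$
Hence $r_k$ converges to some $\varphi$ with $|\varphi|\ge\kappa^{1/4}$, and $r_k=\varphi\exp(O(\kappa^{k/2}))$. Multiplying these relations gives a number $\alpha\ne0$ such that
$$y_k=\alpha\varphi^k\exp(O(\kappa^{k/2}))\qquad(k\ge n-1).$$
The second hypothesis gives $y_{2k}/y_k^2\to1$, so $\alpha=1$.

The right side of (3) is therefore $O(\kappa^k|\varphi|^{-2k})$, and $\kappa|\varphi|^{-2}\le\kappa^{1/2}$. Repeating the two multiplications with this bound yields
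$$y_k=\varphi^k\big(1+O(\kappa^k|\varphi|^{-2k})\big)\qquad(k\ge n).$$
Since $\kappa/|\varphi|\le1/\mu$, this proves the claim for $k\ge n$.

Finally, $|\varphi|^{n-1}=O(|y_{n-1}|)=O(1)$. For $k<n$, both $y_k$ and $\mu^k$ are thus $O(1)$, and the claim follows there too. ∎

### 3.2. An inequality for analytic matrix functions

Subharmonicity of the spectral radius [5] bounds an analytic matrix function through the disc kernel $P_\lambda+N_\lambda$. Spectral Schwarz lemmas [6, 7] improve such bounds when the value at $0$ is nilpotent, by an amount that depends on the dimension or on the order of nilpotency. We need an improvement independent of both. When only one singular value is large, the term $N_\lambda$ can be dropped.

Write $\sigma_1\ge\sigma_2\ge\cdots$ for singular values.

**Proposition 2.** *Let $W$ be a bounded analytic $m\times m$ matrix function on the disc, with $m\geq2$ and $W(0)$ nilpotent. Let $w\ge0$ be bounded, measurable and $2\pi$-periodic. Suppose that, almost everywhere,*
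$$\sigma_1(W(e^{-i\theta}))\le1+w(\theta),\qquad\sigma_2(W(e^{-i\theta}))\le1.$$
*Then, for $\lambda>0$, every eigenvalue $y$ of $W(e^{-\lambda})$ satisfies*
$$|y|\le1+\int_{-\pi}^{\pi}P_\lambda w\,d\theta.$$

*Proof.* After a constant unitary change of basis, $W(0)$ is strictly lower triangular. Choose an eigenvector $\xi$ for $y$ with $\|\xi\|^2=\int_0^1e^{2\lambda x}dx$. Divide $[0,1]$ into consecutive intervals $I_1,\dots,I_m$ such that
$$\int_{I_j}e^{2\lambda x}dx=|\xi_j|^2.$$
Put $\chi_j(x)=e^{\lambda x}\mathbf 1_{I_j}(x)/\xi_j$, or $\chi_j=0$ if $\xi_j=0$. The nonzero $\chi_j$ are orthonormal, so $Ju=\sum_ju_j\chi_j$ defines a contraction from $\mathbb C^m$ to $L^2[0,1]$. Writing $e_s(x)=e^{sx}$, we have $J\xi=e_\lambda$ and $J^*e_\lambda=\xi$.

For $\operatorname{Re}s>0$ define the analytic function
$$X(s)=\int_0^1e^{-sx}\,[JW(e^{-s})J^*e_s](x)\,dx
=\sum_{j,k}W_{jk}(e^{-s})\iint e^{-s(x-x')}\chi_j(x)\overline{\chi_k(x')}\,dx\,dx'.$$
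Then $X(\lambda)=y$.

The function $X$ is bounded. For $j>k$, we have $x\ge x'$ in the integral. For $j\le k$, the entry $W_{jk}$ vanishes at $0$, so $W_{jk}(e^{-s})=O(e^{-\operatorname{Re}s})$, while $x'-x\le1$.

Its boundary values are
$$X(i\theta)=\langle W(e^{-i\theta})J^*e_{i\theta},J^*e_{i\theta}\rangle.$$
By the singular value decomposition, $W(e^{-i\theta})$ is the sum of a contraction and an operator of rank at most one with norm at most $w(\theta)$. For fixed $\theta$, the functions $e_{i(\theta+2\pi j)}$, $j\in\mathbb Z$, are orthonormal. Applying the Cauchy–Schwarz and Bessel inequalities to the rank-one part gives
$$|X(i(\theta+2\pi j))|\le1+w_j(\theta),\qquad w_j\ge0,\qquad\sum_jw_j(\theta)\le w(\theta).$$
For $|\theta|\le\pi$ we have $P_\lambda(\theta+2\pi j)\le P_\lambda(\theta)$. The Poisson formula in the half-plane now gives
$$|y|\le\int_{\mathbb R}P_\lambda(\theta)|X(i\theta)|\,d\theta\le1+\int_{-\pi}^\pi P_\lambda w\,d\theta.\qquad∎$$

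### 3.3. From approximate powers to matrices

To apply Proposition 2, we regard a sequence of analytic functions as the power sums of eigenvalues. Recovering an analytic variety from its power sums is a classical device; see Harvey and Lawson [8].

We also use the Wiener–Masani factorization theorem [9]. It states that if a measurable positive definite matrix function on the circle is bounded and has bounded inverse, then it equals $H^*H$ almost everywhere, where $H$ and $H^{-1}$ are bounded and analytic in the disc.

**Proposition 3.** *Let $G_1,G_2,\dots$ belong to the disc algebra and vanish at $0$. Let $w\ge0$ be continuous and $2\pi$-periodic. Suppose that there are a constant $C$ and numbers $f(\theta)$ such that*
$$|f(\theta)|\le1+w(\theta),\qquad|G_n(e^{-i\theta})-f(\theta)^n|\le C$$
*for all $n$ and $\theta$. Then, for $\lambda>0$,*
$$Y:=\limsup_{n\to\infty}|G_n(e^{-\lambda})|^{1/n}\le1+\int_{-\pi}^\pi P_\lambda w\,d\theta.$$

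*Proof.* The maximum principle shows that $Y$ is finite. We may assume $Y>1$.

*Step 1: a generating function.* Define the formal series
$$R(z,\zeta)=\exp\Big(-\sum_{n\ge1}G_n(z)\frac{\zeta^n}n\Big)=1+\sum_{k\ge1}q_k(z)\zeta^k.$$
Each $q_k$ belongs to the disc algebra and vanishes at $0$. On the circle,
$$R(e^{-i\theta},\zeta)=(1-f(\theta)\zeta)\exp\Big(-\sum_{n\ge1}\big(G_n(e^{-i\theta})-f(\theta)^n\big)\frac{\zeta^n}n\Big).\tag{4}$$
The exponential factor is analytic for $|\zeta|<1$, with modulus between $(1-|\zeta|)^C$ and $(1-|\zeta|)^{-C}$.

Cauchy's estimates and the maximum principle give $\sup_{|z|\le1}|q_k(z)|\le C_\rho\rho^{-k}$ for every $\rho<1$. So the Taylor polynomials $R_m$, of degree at most $m$ in $\zeta$, converge to $R$ uniformly for $|z|\le1$ and $\zeta$ in compact subsets of the unit disc. Consider the monic polynomials
$$Q_m(z,y)=y^mR_m(z,1/y).$$
They satisfy $Q_m(0,y)=y^m$.

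*Step 2: location of the roots.* The function $R(e^{-\lambda},\cdot)$ has a zero of modulus at most $1/Y$. Otherwise its logarithm would have radius of convergence greater than $1/Y$. Fix $\varepsilon>0$. By Hurwitz's theorem, for large $m$ the polynomial $Q_m(e^{-\lambda},\cdot)$ has a root of modulus at least $Y-\varepsilon$.

We claim that, for large $m$ and all $\theta$, the polynomial $Q_m(e^{-i\theta},\cdot)$ has

- at most one root of modulus at least $1+\varepsilon$, counted with multiplicity;
- no root of modulus at least $1+\varepsilon+w(\theta)$.

Suppose that this fails at points $\theta_m\in[-\pi,\pi]$ for infinitely many $m$. Along a subsequence, $\theta_m\to\theta$ and $f(\theta_m)\to f_\infty$, where $|f_\infty|\le1+w(\theta)$. By Montel's theorem and the two-sided bounds, we may also assume that the exponential factors in (4) converge locally uniformly to a zero-free function. Then $R_m(e^{-i\theta_m},\cdot)$ converges to a function whose only possible zero in the disc is a simple zero at $1/f_\infty$. This contradicts Hurwitz's theorem and proves the claim.

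*Step 3: a matrix with these roots.* Fix a large $m$, and let $T(z)$ be the companion matrix of $Q_m(z,\cdot)$. Then $T(0)$ is nilpotent.

For each $\theta$, a Jordan form with small off-diagonal entries gives an invertible $S$ such that
$$\sigma_1(ST(e^{-i\theta})S^{-1})<1+\varepsilon+w(\theta),\qquad\sigma_2(ST(e^{-i\theta})S^{-1})<1+\varepsilon.$$
The same $S$ works near $\theta$. By compactness, we may choose $S(\theta)$ piecewise constant with finitely many values.

Factor $S^*S=H^*H$ by the Wiener–Masani theorem, and put $W=HTH^{-1}$. On the circle $HS^{-1}$ is unitary, so $W$ has the same singular values as $STS^{-1}$. Proposition 2, applied to $W/(1+\varepsilon)$, gives
$$Y-\varepsilon\le1+\varepsilon+\int_{-\pi}^\pi P_\lambda w\,d\theta.$$
Let $\varepsilon\to0$. ∎

### 3.4. Application to duration models

**Proposition 4.** *Let $d$ be calibrated, let $\tau$ be a step of $L$, and let $0<c<\gamma(d)$ with $c\tau<1$. Then the limit*
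$$t(\theta)=\lim_{n\to\infty}\min\Big(\frac c2,\ -\frac{\log|g_{n\tau}(e^{-i\theta})|}{n\tau}\Big)$$
*exists and is continuous. Where $t(\theta)=0$, we have $|g_{n\tau}(e^{-i\theta})|\to1$. Moreover,*
$$(1-c\tau)\int_{-\pi}^\pi\big[tK_0+(c-t)K_1\big]\,d\theta\le1.\tag{5}$$

*Proof.* Choose $c<c_1<\gamma(d)$, so that $\Delta(l)=O(e^{-c_1l})$. Put $y_n=e^{cn\tau/2}g_{n\tau}(e^{-i\theta})$ for $n\ge n_0$, with $n_0$ large. Both $y_n^2$ and $y_{n-1}y_{n+1}$ are within $e^{cn\tau}\Delta((n-1)\tau)$ of $y_{2n}$. So Proposition 1 applies uniformly in $\theta$, with $\kappa=e^{-(c_1-c)\tau}$ and $\Lambda=e^{c\tau/2}$.

It follows that $\max(1,|y_n|)/\mu^n$ is bounded above and below by positive constants, uniformly in $n$ and $\theta$. Hence $\max(1,|y_n|)^{1/n}\to\mu$ uniformly. Thus $t$ exists and is continuous, with $0\le t\le c/2$ and $\mu=e^{\tau(c/2-t)}$. Setting $f=e^{-c\tau/2}\varphi$, we get
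$$|g_{n\tau}(e^{-i\theta})-f^n|\le C'e^{-n\tau(c-t)},\qquad|f|\le e^{-\tau t}.$$
The last inequality is an equality where $t<c/2$. This proves the assertion about points with $t=0$.

Given $\varepsilon>0$, choose a polynomial $h$ with
$$c-t(\theta)-\varepsilon\le\operatorname{Re}h(e^{-i\theta})\le c-t(\theta).$$
Put $G_n=e^{n\tau h}g_{n\tau}$ for $n\ge n_0$, and $G_n=0$ otherwise. Proposition 3 applies with $fe^{\tau h}$ in place of $f$ and with $1+w=e^{\tau(c-2t)}$. By (1), its left side is at least $\exp(\tau(\operatorname{Re}h(e^{-\lambda})-\lambda))$.

Use the Poisson formula for $\operatorname{Re}h$, let $\varepsilon\to0$, and divide by $e^{c\tau}$. With all integrals over $[-\pi,\pi]$, we obtain
$$\exp\Big(-\tau\lambda-\tau\int t\,(P_\lambda+N_\lambda)\Big)\le\int\big(e^{-2\tau t}P_\lambda+e^{-\tau c}N_\lambda\big).$$
On the left use $e^{-x}\ge1-x$. On the right use $e^{-\tau x}\le1-\beta\tau x$ for $0\le x\le c$, where $\beta=1-c\tau/2$. This yields
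$$\lambda\ge\int\big[(2\beta-1)tP_\lambda+(\beta c-t)N_\lambda\big]\ge(1-c\tau)\int\big[tP_\lambda+(c-t)N_\lambda\big].$$
The second inequality holds because $\beta c-t-(1-c\tau)(c-t)=c\tau(c/2-t)\ge0$. Divide by $\lambda$ and apply Fatou's lemma as $\lambda\to0$. ∎

The integrand in (5) is affine in $t\in[0,c/2]$. By (2), inequality (5) therefore implies
$$c(1-c\tau)\le\gamma_*.\tag{6}$$
Letting $\tau\to0$ already gives $\gamma(d)\le\gamma_*$. The next argument also excludes equality.

*Proof of Theorem (a).* Suppose that $\gamma(d)\ge\gamma_*$, and put
$$\psi(\theta)=\liminf_{n\to\infty}\frac{-\log|g_{n\tau_0}(e^{-i\theta})|}{n\tau_0}.$$
For $c<\gamma_*$ and every sufficiently small step $\tau=\tau_02^{-j}$, the function in Proposition 4 is $t=\min(c/2,\psi)$.

In (5), let $j\to\infty$ and then $c\uparrow\gamma_*$. With $t_*=\min(\gamma_*/2,\psi)$, Fatou's lemma gives
$$\int_{-\pi}^\pi\big[t_*K_0+(\gamma_*-t_*)K_1\big]\,d\theta\le1.$$
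By (2), the integrand takes its least possible value almost everywhere. Hence $\psi=0$ almost everywhere on $(-\theta_0,\theta_0)$.

Fix one of these small steps $\tau$. By Proposition 4, $|g_{n\tau}(e^{-i\theta})|\to1$ almost everywhere on that interval. Every probability generating function satisfies
$$1-|g(e^{-2i\theta})|^2\le4\big(1-|g(e^{-i\theta})|^2\big),$$
because $1-\cos2x\le4(1-\cos x)$. As $2\theta_0>\pi$, the convergence holds almost everywhere on the circle. Parseval's identity gives $\sum_kd_{n\tau}(k)^2\to1$. So $d_{n\tau}$ has an atom $k(n\tau)\in\mathbb N^*$ whose mass tends to $1$.

Since $\Delta(l)\to0$, these atoms satisfy $k(m\tau)+k(n\tau)=k((m+n)\tau)$ for all large $m,n$. The increments $k((n+1)\tau)-k(n\tau)$ are therefore eventually constant, and $k(n\tau)=n\,\nu(\tau)$ for large $n$, with $\nu(\tau)$ a positive integer. But $\nu(\tau)=2\nu(\tau/2)=4\nu(\tau/4)=\cdots$, which is impossible. ∎

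## 4. CONSTRUCTION OF NEAR-OPTIMAL LOG-CONCAVE MODELS

We build a convolution semigroup of real functions on the line and sample it at the integers. Its Laplace exponent is designed to make the sampling error small. The functions need not be nonnegative, but we show that they are positive and log-concave outside negligible tails.

Fix $0<c<\gamma_*$ and $v>0$.

### 4.1. The Laplace exponent

Let $E_0=(-\theta_0,\theta_0)$ and $E_1=\bigcup_{j\ne0}(E_0+2\pi j)$. The equality case of (5) suggests the profile
$$\psi_0=\tfrac{\gamma_*}2\,(1-\mathbf 1_{E_0}+\mathbf 1_{E_1}).$$
It satisfies
$$\psi_0(\theta)+\psi_0(\theta+2\pi j)\ge\gamma_*\qquad(\theta\in\mathbb R,\ j\in\mathbb Z\setminus\{0\}).\tag{7}$$
Define
$$\Phi_0(s)=\frac1\pi\int_{\mathbb R}\frac{s\,\psi_0(u)}{s^2+u^2}\,du.$$
This function is analytic for $\operatorname{Re}s>0$, and $\operatorname{Re}\Phi_0(\lambda+i\theta)=(P_\lambda*\psi_0)(\theta)$. Since $\Phi_0'(s)=-\pi^{-1}\int\psi_0(u)(s+iu)^{-2}du$, its derivative of order $k\geq1$ is $O((\operatorname{Re}s)^{-k})$.

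It is also analytic and odd for $|s|<\theta_0$. By (2),
$$\Phi_0(0)=\Phi_0''(0)=0,\qquad\Phi_0'(0)=\int_{\mathbb R}\frac{\psi_0(u)}{\pi u^2}\,du=1.\tag{8}$$

Positivity will come from the following property.

**Proposition 5.** *For $\lambda>0$ and $\theta\in\mathbb R$, we have $\operatorname{Re}\Phi_0(\lambda+i\theta)\ge\Phi_0(\lambda)$. Consequently $\Phi_0''(\lambda)\le0$.*

*Proof.* Put $\omega_j(\lambda,\theta)=(P_\lambda*\mathbf 1_{E_j})(\theta)$. Both functions are even in $\theta$. The function $\omega_0$ decreases in $|\theta|$, and $\omega_0+\omega_1$ is $2\pi$-periodic.

Consider the harmonic function $\partial_\theta\omega_1$ on the half-strip $\lambda>0$, $0<\theta<\pi$. It vanishes at $\theta=0$ and equals $-\partial_\theta\omega_0\ge0$ at $\theta=\pi$. It tends uniformly to $0$ as $\lambda\to\infty$. The same holds as $\lambda\to0$, because $E_1$ is at positive distance from $[0,\pi]$. By the minimum principle it is nonnegative.

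So $\omega_1-\omega_0$ attains its minimum over $[-\pi,\pi]$ at $\theta=0$. This difference equals $(\omega_0+\omega_1)-2\omega_0$, so reducing $\theta$ modulo $2\pi$ into $[-\pi,\pi]$ can only decrease it. The minimum is therefore global. The last assertion follows by differentiating twice in $\theta$ at $0$. ∎

For small $\eta>0$ and $\operatorname{Re}s>-\eta$, put
$$\Phi(s)=A\big[\Phi_0(s+2\eta)-\Phi_0(2\eta)\big]+B\eta^2\log(1+s/\eta),$$
where $A$ and $B$ solve
$$A\Phi_0'(2\eta)+B\eta=1,\qquad-A\Phi_0''(2\eta)+B=v.$$
Thus $\Phi(0)=0$, $\Phi'(0)=1$ and $\Phi''(0)=-v$. By (8), $(A,B)\to(1,v)$ as $\eta\to0$. Fix $\eta$ so small that $A,B>0$ and
$$c':=A\big(\gamma_*-2\Phi_0(2\eta)\big)>c.$$

On the real interval $(-\eta,\infty)$ we have $\Phi''<0$, and $\Phi'$ decreases from $+\infty$ to $0$. Also $\Phi(\lambda)\to\infty$ as $\lambda\to\infty$. On the imaginary axis, $\Phi'$ and $\Phi''$ are bounded.

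From now on $l\ge\max(1,4/(B\eta^2))$. Proposition 5 and Bernoulli's inequality give
$$\big|e^{-l(\Phi(\lambda+i\theta)-\Phi(\lambda))}\big|\le\Big(1+\frac{B\eta^2\,l\theta^2}{4(\lambda+\eta)^2}\Big)^{-2}\qquad(\lambda>-\eta).\tag{9}$$
On the imaginary axis we keep more information. Put $\psi_1=A[P_{2\eta}*\psi_0-\Phi_0(2\eta)]$. Then $\psi_1\ge0$ and $\psi_1(0)=0$. Convolving (7) with $P_{2\eta}$, we get
$$|e^{-l\Phi(i\theta)}|\le\frac{e^{-l\psi_1(\theta)}}{(1+Bl\theta^2/4)^2},\qquad\psi_1(\theta)+\psi_1(\theta+2\pi j)\ge c'\quad(j\ne0).\tag{10}$$

Constants below may depend on $\Phi$ but not on the durations. We call a quantity *negligible* if it is $O(l^Ce^{-c'l})$ for some $C$.

### 4.2. Sampling

Define
$$p_l(x)=\frac1{2\pi}\int_{\mathbb R}e^{(\lambda+i\theta)x-l\Phi(\lambda+i\theta)}\,d\theta.$$
By (9) and Cauchy's theorem, this does not depend on $\lambda>-\eta$. The function $p_l$ is real and of class $C^2$, and
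$$|p_l(x)|\le(\lambda+\eta)\,e^{\lambda x-l\Phi(\lambda)}.\tag{11}$$
In particular it decays exponentially at both ends. Poisson summation gives
$$\sum_{k\in\mathbb Z}p_l(k)e^{-ik\theta}=\sum_{j\in\mathbb Z}e^{-l\Phi(i(\theta+2\pi j))}.\tag{12}$$
Differentiate this up to twice at $\theta=0$. By (10), the terms $j\ne0$ have negligible sum. Hence, up to negligible errors,
$$\sum_kp_l(k)=1,\qquad\sum_kk\,p_l(k)=l,\qquad\sum_kk^2p_l(k)=l^2+vl.\tag{13}$$

In norms and convolutions, $p_l$ now stands for its restriction to $\mathbb Z$.

**Proposition 6.** *Uniformly for $b\ge a$ and $a$ large,*
$$\|p_a*p_b-p_{a+b}\|_1=O(ae^{-c'a}).$$

*Proof.* Put $E=p_a*p_b-p_{a+b}$ and $k_0=\lfloor b\rfloor$. When two copies of (12) are multiplied, the diagonal terms give the transform of $p_{a+b}$. Therefore
$$V(\theta):=\sum_kE(k)e^{-i(k-k_0)\theta}=\sum_{n\in\mathbb Z}U(\theta+2\pi n),$$
where
$$U(u)=e^{ik_0u-b\Phi(iu)}\sum_{j\ne0}e^{-a\Phi(i(u+2\pi j))}.$$
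For $j\neq0$ we have $b\psi_1(u)+a\psi_1(u+2\pi j)\ge c'a$. By (10), the moduli of the terms of $U$ thus have sum $O(e^{-c'a}(1+bu^2)^{-2})$.

Differentiation multiplies each term by
$$i\big(k_0-b\Phi'(iu)-a\Phi'(i(u+2\pi j))\big)=O(a+b|u|),$$
since $\Phi'(0)=1$. Hence
$$|U(u)|+b^{-1/2}|U'(u)|=O\big(ae^{-c'a}(1+bu^2)^{-1}\big).$$
On $[-\pi,\pi]$, the periodization of $(1+bu^2)^{-1}$ is $(1+b\theta^2)^{-1}+O(1/b)$. Parseval's identity then gives
$$\sum_k\Big(1+\frac{(k-k_0)^2}b\Big)|E(k)|^2=\frac1{2\pi}\int_{-\pi}^\pi\Big(|V|^2+\frac{|V'|^2}b\Big)d\theta=O\big(a^2e^{-2c'a}b^{-1/2}\big).$$
Since $\sum_k(1+(k-k_0)^2/b)^{-1}=O(b^{1/2})$, the Cauchy–Schwarz inequality concludes the proof. ∎

### 4.3. Positivity and log-concavity

The next argument is the saddle-point method [10]. Odlyzko and Richmond [11] proved an analogous eventual log-concavity result for high convolutions of probability distributions. Here (9) replaces the assumption of positivity.

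**Proposition 7.** *There are constants $0<\delta<1<M$ with the following properties.*

1. *The sum of $(1+k^2)|p_l(k)|$ over the integers $k\notin[\delta l,Ml]$ is negligible.*
2. *For large $l$, the function $p_l$ is positive and log-concave on $[\delta l,Ml]$.*

*Proof.* Choose $\lambda_1\ge2$ with $\Phi(\lambda_1)\ge c'+1$, and put $\delta=1/\lambda_1$. Choose $M>1$ with $M\eta/2+\Phi(-\eta/2)\ge c'$. Applying (11) at $\lambda_1$ and at $-\eta/2$ gives
$$|p_l(k)|\le Ce^{-c'l}\min\big(e^{-\lambda_1(\delta l-k)},\,e^{-\eta(k-Ml)/2}\big).$$
This proves the first assertion.

For $x\in[\delta l,Ml]$, let $\lambda$ solve $\Phi'(\lambda)=x/l$. It stays in a fixed compact subset of $(-\eta,\infty)$. Put
$$D=-l\Phi''(\lambda),\qquad q(y)=e^{-\lambda y+l\Phi(\lambda)}p_l(y).$$
For $m=0,1,2$, the substitution $\theta=u/\sqrt D$ gives
$$D^{(m+1)/2}q^{(m)}(x)=\frac1{2\pi}\int_{\mathbb R}(iu)^m\exp\big(-l[\Phi(\lambda+i\theta)-\Phi(\lambda)-i\theta\Phi'(\lambda)]\big)\,du.$$
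By Taylor's formula, the exponential tends to $e^{-u^2/2}$ as $l\to\infty$, uniformly in $\lambda$ and for bounded $u$. By (9), it is dominated by $C(1+u^2)^{-2}$. So the three expressions converge, uniformly in $x$, to $(2\pi)^{-1/2}$, $0$ and $-(2\pi)^{-1/2}$.

For large $l$ it follows that $q(x)>0$ and $q(x)q''(x)-q'(x)^2<0$. Thus $p_l(x)>0$ and $(\log p_l)''(x)<0$. ∎

*Proof of Theorem (b).* For large $l$, restrict $p_l$ to the integers of $[\delta l,Ml]$ and normalize it. By Proposition 7 and (13), the result $\tilde d_l$ is a log-concave distribution on $\mathbb N^*$. The norm $\|\tilde d_l-p_l\|_1$ is negligible, and the mean and variance of $\tilde d_l$ are $l$ and $vl$ up to negligible errors.

To make the mean exact, consider the distributions proportional to $e^{uk}\tilde d_l(k)$ with $|u|\le1/(Ml)$. They are log-concave. Each mass is at least $e^{-1}\tilde d_l(k)$, so their variances are at least $vl/3$ for large $l$. The variance is the derivative of the mean with respect to $u$. Some negligible value of $u$ therefore gives mean exactly $l$.

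Let $d_l$ be the resulting distribution. Its variance is $vl+o(1)$, and $\|d_l-p_l\|_1$ is negligible. For the remaining bounded range of $l\ge1$, let $d_l$ be the law of $1$ plus a Poisson variable of mean $l-1$.

Since $c'>c$, Proposition 6 and the triangle inequality give $\|d_a*d_b-d_{a+b}\|_1=O(e^{-ca})$, uniformly for $b\ge a$. ∎

## 5. COMPARISON WITH EARLIER PRESCRIPTIONS

### 5.1. Truncated semigroups

No choice of semigroup improves on the Poisson family within the truncation method of [1].

**Proposition 8.** *Let $(\pi_l)_{l>0}$ be a compound Poisson semigroup on the nonnegative integers with $\pi_l(0)=e^{-\alpha l}$, $\alpha>0$. For $l\ge1$, let $d_l$ be $\pi_l$ conditioned on $\mathbb N^*$. Then $\gamma(d)=\alpha$. If $d$ is calibrated, then $\alpha\le1$. The Poisson laws of mean $l$ attain this bound.*

*Proof.* Put $\varepsilon=e^{-\alpha l}$. Since $\|d_l-\pi_l\|_1=2\varepsilon$, we have $\Delta(l)\le6\varepsilon$. Conversely, $\pi_{2l}=\pi_l*\pi_l$ gives
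$$d_l*d_l-d_{2l}=\frac{2\varepsilon}{1+\varepsilon}\,(d_l*d_l-d_l).$$
Evaluating generating functions at the point of $(0,1)$ where $g_l=1/2$ gives $\Delta(l)\ge\varepsilon/4$.

All jumps have size at least $1$, so $g_l(r)\le e^{-\alpha l(1-r)}/(1-\varepsilon)$ for $0<r<1$. Under calibration, (1) gives $\alpha(1-e^{-\lambda})\le\lambda$. Let $\lambda\to0$. ∎

### 5.2. Scores with a fixed time quantum

In Case A of [1], all durations are multiples of a tatum $\tau$. For $\tau\ge1$, the convolution powers of any law on $\mathbb N^*$ with mean $\tau$ are calibrated and exactly coherent.

For small $\tau$, the obstruction appears without any further subdivision. If $L$ has a step $\tau<1/(4\gamma_*)$, then (6) shows that every calibrated model satisfies
$$\gamma(d)\le\frac{2\gamma_*}{1+\sqrt{1-4\gamma_*\tau}}.$$
Together with Theorem (b), this shows that the optimal exponent on such a set is $\gamma_*+O(\tau)$.

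## 6. CONCLUSION & PERSPECTIVES

For calibrated models with subdivisible durations, the supremum of the coherency exponents is $\gamma_*=5.002\ldots$, compared with $1$ for truncated semigroups. Requiring log-concavity, an exact mean and a prescribed asymptotic variance does not change this value.

The result is asymptotic. The lower bound holds along an unbounded sequence of durations, and the constants in the construction are not uniform as $c\uparrow\gamma_*$. We make no claim about alignment accuracy on recordings, or about the exact switching times required by the second criterion of [1]. Two natural questions remain: the smallest defect at a given finite duration, and the best exponent when those switching times are also imposed.

## REFERENCES

[1] P. Cuvillier and A. Cont, "Coherent time modeling of semi-Markov models with application to real-time audio-to-score alignment," *IEEE International Workshop on Machine Learning for Signal Processing*, 2014.

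[2] P. Cuvillier, "Time-coherency of Bayesian priors on transient semi-Markov chains for audio-to-score alignment," 2014, hal-01080235.

[3] P. Cuvillier, *On Temporal Coherency of Probabilistic Models for Audio-to-Score Alignment*, Ph.D. thesis, Université Pierre et Marie Curie, 2016.

[4] D. H. Hyers, "On the stability of the linear functional equation," *Proc. Natl. Acad. Sci. USA*, vol. 27, 1941.

[5] E. Vesentini, "On the subharmonicity of the spectral radius," *Boll. Un. Mat. Ital.* (4), vol. 1, 1968.

[6] A. Nokrane and T. Ransford, "Schwarz's lemma for algebroid multifunctions," *Complex Variables*, vol. 45, 2001.

[7] G. Bharali, "Sharp Schwarz-type lemmas for the spectral unit ball," arXiv:math/0608177, 2006.

[8] F. R. Harvey and H. B. Lawson, "On boundaries of complex analytic varieties, I," *Ann. of Math.*, vol. 102, 1975.

[9] N. Wiener and P. Masani, "The prediction theory of multivariate stochastic processes, I and II," *Acta Math.*, vols. 98 and 99, 1957–1958.

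[10] H. E. Daniels, "Saddlepoint approximations in statistics," *Ann. Math. Statist.*, vol. 25, 1954.

[11] A. M. Odlyzko and L. B. Richmond, "On the unimodality of high convolutions of discrete distributions," *Ann. Probab.*, vol. 13, 1985.
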